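# Sublinear Time Algorithms for Universal Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compressed Sensing recovers a signal $\mathbf A\in\mathbb R^n$ that is nearly $k$-sparse in an orthonormal basis from few linear measurements. Gaussian measurements are *universal*: the basis can be named after the signal has been measured. However, their known decoders take time at least $n$. Combinatorial measurements can be decoded in time $\mathrm{poly}(k\log n)$, but they are built for one basis. Cormode and Muthukrishnan asked in 2005 whether the two properties can be combined.

We show that they can, for every basis of small *leakage*. This class includes Fourier, wavelet and wavelet packet bases, orthogonal butterflies, eigenbases of banded matrices with polynomially separated eigenvalues, and their tensor products. One random matrix with $k\,\mathrm{polylog}(n)/\varepsilon^2$ rows serves the whole class. Once the basis is named and preprocessed, any signal is reconstructed in time $(k/\varepsilon)^3\,\mathrm{polylog}(n)$. With high probability, the squared error is within a factor $1+\varepsilon$ of that of its best $k$-term representation.

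When the basis also has small entries, oracle access to it can replace the preprocessing. For completely arbitrary bases we obtain the weaker, amortized time $n^{1/2+\delta}\,\mathrm{poly}(k\log n/\varepsilon)$ per signal.

## 1 Introduction

We study whether a signal can be sensed before its sparsifying basis is known, and still be reconstructed in time far below its length.

**Sparse Approximation Background.** Let $\Psi$ be an orthogonal matrix with rows $\psi_1,\dots,\psi_n$. A signal $\mathbf A\in\mathbb R^n$ has coefficients $\theta=\Psi\mathbf A$. Its best $k$-term representation $\mathbf R^k_{\rm opt}$ keeps the $k$ coefficients of largest magnitude. We are given only $T\mathbf A$, for a matrix $T$ with few rows. We seek a $k$-term representation $\mathbf R$ with the *per-instance* guarantee
$$\|\mathbf A-\mathbf R\|_2^2\le(1+\varepsilon)\|\mathbf A-\mathbf R^k_{\rm opt}\|_2^2.\tag{1}$$

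**Compressed Sensing.** The random matrices of Donoho [7] and of Candès and Tao [4] can be drawn without knowing $\Psi$. A sensor can therefore be built once, and its data decoded later in whichever basis proves suitable. The decoders, whether linear programs or greedy methods [19], examine all $n$ basis vectors for every signal. Group testing gives much faster decoders.

**Theorem 1.** *[6] Given $\Psi$, one can draw a matrix $T$ with $O(k\log^3n/\varepsilon^2)$ rows such that, for any $\mathbf A$, a representation satisfying (1) is found from $T\mathbf A$ in time $O(k\log^3 n/\varepsilon^2)$ with high probability.*

The bounds have since been sharpened [9, 18]. In all these schemes a measurement is a sum over a chosen set of *coefficients*, so $T$ depends on $\Psi$.

**Outstanding Problem and Our Results.** Cormode and Muthukrishnan [6] close by asking whether the basis can instead be specified after measuring. Gilbert, Strauss, Tropp and Vershynin [10] raise the same question. They point out that it first needs a formulation, since a sublinear decoder cannot read an $n\times n$ matrix.

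We use the following one. The distribution of $T$ does not depend on the basis. The basis and the signal are arbitrary, but independent of the draw of $T$. Some such condition is needed even for Gaussian matrices, because a basis could contain a vector from the kernel of $T$. When the basis is named, we may build tables from $T$ and $\Psi$ in time $\mathrm{poly}(n)$. This is done once, without access to any signal or its measurements.

Our results depend on one parameter, the *leakage* $\lambda(\Psi)$ of Definition 1. It measures how far truncating the coefficients is from commuting with truncating the signal. We write $\tilde O$ to hide powers of $\log n$.

1. Our main result is a random matrix with $\tilde O(\lambda k/\varepsilon+k/\varepsilon^2)$ rows that serves every basis of leakage at most $\lambda$. It achieves (1) in time $\tilde O(\lambda^2k^3/\varepsilon^3)$ (Theorem 2). No bound depends on the dynamic range of the signal.

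   The bases listed in the abstract have $\lambda=O(\log n)$ (Theorem 3). They form families with as many as $\Theta(n\log n)$ free real parameters, so one cannot simply measure for each basis in turn. For these bases the number of measurements is optimal up to logarithmic factors, since about $k/\varepsilon^2$ are needed for a $k$-term output even when the basis is known [20].

2. If the entries of the basis are also $O(1/\sqrt n)$, no tables are needed. Point samples of $\mathbf A$ and $\mathrm{poly}(\lambda,k,1/\varepsilon,\log n)$ queries to the basis and its projectors suffice (Theorem 4).

3. For every orthonormal basis, $\mathrm{poly}(k\log n/\varepsilon)$ universal measurements allow a large batch of signals to be decoded in time $n^{1/2+\delta}\mathrm{poly}(k\log n/\varepsilon)$ each (Theorem 5). We do not obtain polylogarithmic time for arbitrary bases.

The closest earlier work concerns sparse transforms for particular families. Choi, Iwen and Volkmer [5] treat bounded tensor product bases with a number of samples cubic in $k$. Their random sample points depend on the underlying measure and not on the individual basis, so their scheme is universal within that class. Gilbert, Gu, Ré, Rudra and Wootters [8] treat Jacobi polynomial transforms and signals with well separated support. They also allow polynomial preprocessing. We know of no earlier scheme with sublinear decoding for a class as broad as ours.

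**Technical Overview.** As in [15, 1], we locate large coefficients by descending a binary tree of *bands*, which are intervals of coefficient indices. The energy of a vector $x$ in band $u$ is a quadratic form $x^TP_ux$. The projector $P_u$ is unknown when we measure, and its rank is too large for an ordinary random projection to preserve the form.

We therefore run the group tests on the *coordinates of the signal*, which need no basis. As with hierarchical matrices [11], we split $P_u$ into pieces, one for each dyadic block of coordinates. Small leakage makes every piece small in Frobenius norm, so its contribution can be estimated from a short Gaussian sketch of the block. Each group test isolates a block, names it and sketches it. Later, when the basis is known, the test votes for the bands to which its block contributes most. We use many coarse tests and few accurate ones, which keeps the number of measurements nearly linear in $k$.

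This finds the coefficients that are large relative to $\|x\|_2$. To reach (1) we apply it to successive least squares residuals. A fixed schedule of test sizes makes $k$ rounds cost only a logarithmic factor more measurements than the largest one.

### 1.1 Preliminaries

We take $n=2^d\ge2$, $1\le k,\lambda\le n$ and $1/n\le\varepsilon\le1$. Arithmetic operations, comparisons and table lookups have unit cost. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $[M,N]=MN-NM$. The vector $x_I$ agrees with $x$ on $I$ and is zero elsewhere.

Fix a constant $c>0$, and let $L=\lceil C\log n\rceil$ for a sufficiently large $C=C(c)$. An event holds *with high probability* (w.h.p.) if it fails with probability $e^{-\Omega(L)}$. We only take unions of $(nL)^{O(1)}$ such failures, so the total is at most $n^{-c}$.

**Definition 1.** *Let $\Pi_t$ be the projector onto the first $t$ coordinates, and $P_j$ the orthogonal projector onto the span of $\psi_1,\dots,\psi_j$. The* leakage *of the ordered basis $\Psi$ is*
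$$\lambda(\Psi)=\max_{j,t}\|[P_j,\Pi_t]\|_F .$$

The decoder may use any ordering of the basis vectors. The entries of $[M,\Pi_t]$ are, up to sign, those entries of $M$ that cross the cut at $t$. Hence $\|[M,\Pi_t]\|_F\le\|M\|_F$, and every basis has leakage at most $\sqrt n$. Since $P_j=\Psi^T\Pi_jΨ$, we also have $\lambda(\Psi^T)=\lambda(\Psi)$. For the Fourier transform, the smallness of such commutators is familiar from time and frequency limiting [16].

**Definition 2.** *A* $\kappa$-filter *for a class of bases is a random matrix $F$, whose distribution does not depend on the basis, together with a procedure that maps $\Psi$ and $Fx$ to a list of indices. For each $\Psi$ in the class and each $x\ne0$, the list must w.h.p. contain every $j$ with $\langle\psi_j,x\rangle^2\ge\|x\|^2/\kappa$.*

We always have $1\le\kappa\le(nL)^{O(1)}$. A *Gaussian matrix* $G$ with $s$ rows has independent $N(0,1/s)$ entries, and then $G\Psi^T$ is Gaussian too. We use two standard facts (see [2]) and one direct calculation.

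- **(G1)** If $0<\eta\le1$ and $s\ge L/\eta^2$, then for fixed $x,x'$, w.h.p. $|\langle Gx,Gx'\rangle-\langle x,x'\rangle|\le\eta\|x\|\|x'\|$.
- **(G2)** If $s\ge NL$, then w.h.p. $\frac12\|z\|\le\|Gz\|\le2\|z\|$ for all $N$-sparse $z$.
- **(G3)** The vector $G^TGx$ has mean $x$ and covariance $(\|x\|^2\,\mathrm{Id}+xx^T)/s$.

## 2 Universal Constructions

### 2.1 Finding large coefficients

Fix a basis with $\lambda(\Psi)\le\lambda$ and a vector $x\neq0$. A *block* of level $\ell$ is a dyadic interval $I$ of $2^\ell$ coordinates, for $0\le\ell\le d$. A *band* is a dyadic interval $u$ of coefficient indices, and $P_u=\sum_{j\in u}\psi_j\psi_j^T$.

For $|I|\ge2$, let $M_{I,u}$ keep the entries $(t,t')$ of $P_u$ for which $t$ and $t'$ lie in different halves of $I$. For $I=\{t\}$, let it keep the entry $(t,t)$. All other entries are zero. Every pair of coordinates has a unique smallest common block, so
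$$P_u=\sum_IM_{I,u}.\tag2$$

**Transform Definition.** Let $h_{\max}$ be the least power of two that is at least $2\kappa L$. A *type* is a pair $(\ell,h)$, where $\ell$ is a level and $h\in\{1,2,4,\dots,h_{\max}\}$. Each of $\ell$ and $h$ takes at most $L$ values. For each type we make $\lceil256\kappa L^4/h\rceil$ independent *tests*. A test has three parts.

*Pool.* Draw $e$ uniformly from $\{4,\dots,d+4\}$. Put each block of level $\ell$ into the pool independently with probability $2^{-e}$, as in the subsampling of [12]. Let $x'$ be the restriction of $x$ to the pooled blocks.

*Identification.* Number the blocks of level $\ell$ in binary. For each bit position, split $x'$ into two parts according to that bit. Measure each part with a Gaussian matrix of $4L$ rows. This is the bit testing of [6], applied to blocks.

*Sketch.* Draw $L$ independent pairs $G,G'$ of independent Gaussian matrices with $s=\lceil2250\lambda h\rceil$ rows. For each pair record $y=Gx'$ and $y'=G'x'$.

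The matrix $F$ consists of all these measurements. None of them involves $\Psi$.

**Search Algorithm.** When $\Psi$ is named, we tabulate the $s\times s$ matrices $GM_{I,u}G'^T$ and $GM_{I,u}^2G'^T$. We do this for each pair $G,G'$, each block $I$ of that test's level, and each band $u$.

Given $Fx$, each test names a block $I$ by choosing, in each bit position, the part with the larger measured norm. Its *score* $Z_u$ for a band $u$ is the median, over its $L$ pairs, of
$$|y^TGM_{I,u}G'^Ty'|+|y^TGM^2_{I,u}G'^Ty'| .$$

Start with the single band $\{1,\dots,n\}$, and repeat the following $d$ times. Replace each surviving band by its two halves. Each test of type $(\ell,h)$ votes for the $6h$ current bands to which it gives the highest scores, or for all of them if there are fewer. A band survives if it receives a vote. The output is the list of surviving singletons.

**Lemma 1.** *We have $\|M_{I,u}\|\le1$ and $\|M_{I,u}\|_F\le2\lambda$. There are numbers $\mu_{I,u}$ with*
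$$|x^TM_{I,u}x|\le\mu_{I,u},\qquad\|M_{I,u}x\|^2\le\mu_{I,u},\qquad\sum_u\mu_{I,u}\le\|x_I\|^2,$$
*where the sum is over any family of disjoint bands.*

*Proof.* Let $I$ have halves $I^-,I^+$, and write $M=M_{I,u}$. The matrix $M$ consists of an off-diagonal submatrix of $P_u$ and its transpose, so $\|M\|\le1$. Its nonzero entries are, up to sign, entries of $[P_u,\Pi_t]$, where $t$ is the last point of $I^-$. As $P_u$ is a difference of two projectors $P_j$, we get $\|M\|_F\le2\lambda$.

Set $\mu_{I,u}=\|P_ux_{I^-}\|^2+\|P_ux_{I^+}\|^2$. Then $|x^TMx|=2|\langle P_ux_{I^-},P_ux_{I^+}\rangle|\le\mu_{I,u}$. The second bound follows from $Mx=(P_ux_{I^+})_{I^-}+(P_ux_{I^-})_{I^+}$. The third is Bessel's inequality.

For $I=\{t\}$, all claims hold with $\mu_{I,u}=P_u(t,t)\,x_t^2$. □

In the next lemma, the term with $M^2$ estimates the quantity that governs the error in the term with $M$. Adding it reduces the required sketch length from order $h^2$ to order $h$.

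**Lemma 2 (Score accuracy).** *Let $w\ge\|x_I\|^2$, $h\ge1$ and $M=M_{I,u}$. Let $X,X'$ be independent random vectors with mean $x_I$ and covariance at most $\sigma^2\mathrm{Id}$. Suppose that either*

1. *$\sigma^2\le w/(1000\lambda h)$ and $Z=|X^TMX'|+|X^TM^2X'|$, or*
2. *$\sigma^2\le w/(1000\lambda h^2)$ and $Z=|X^TMX'|$.*

*Then with probability at least $7/8$,*
$$|x^TMx|-\frac w{4h}\ \le\ Z\ \le\ 3\mu_{I,u}+\frac w{4h}.\tag3$$

*Proof.* Write $X=x_I+\xi$ and $X'=x_I+\xi'$, and let $\nu=\|Mx\|^2=x^TM^2x$. For $N\in\{M,M^2\}$,
$$X^TNX'-x^TNx=\xi^TNx+x^TN\xi'+\xi^TN\xi' .$$
The three terms have mean zero and are uncorrelated. By Lemma 1, the variance is at most
$$2\sigma^2\|Nx\|^2+\sigma^4\|N\|_F^2\le2\sigma^2\nu+4\lambda^2\sigma^4 .$$
By Chebyshev's inequality, with probability at least $7/8$ both errors are at most $\Delta=4\sigma\sqrt{2\nu}+8\lambda\sigma^2$.

In case 1, the arithmetic–geometric mean inequality gives
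$$2\Delta\le\nu+32\sigma^2+16\lambda\sigma^2\le\nu+w/(4h).$$
Since $Z$ is within $2\Delta$ of $|x^TMx|+\nu$, Lemma 1 gives (3). In case 2, the bound $\nu\le w$ gives $\Delta\le w/(4h)$, and (3) follows again. □

Put $w_I=\|x_I\|^2$ and $W=\|x\|^2$. A test *catches* $I$ if $w_I>0$, the block $I$ is in its pool, and the other pooled blocks have total weight at most $w_I/8$.

**Lemma 3.** *Consider a test of type $(\ell,h)$.*

1. *It catches at most one block. It catches each block $I$ of level $\ell$ with probability at least $w_I/(64LW)$.*
2. *Given that it catches $I$, w.h.p. its scores satisfy (3), with $w=w_I$, for all bands $u$.*

*Proof.* Uniqueness is clear. Let $w_I>0$ and $p=\max(w_I/W,1/n)$. With probability at least $1/L$, the test draws the $e$ with $p/32<2^{-e}\le p/16$. It then pools $I$ with probability more than $p/32$.

Independently, the other pooled blocks weigh at most $w_I/8$ with probability at least $1/2$. If $p=w_I/W$, this is Markov's inequality. If $p=1/n$, there are no other pooled blocks with probability at least $15/16$. This proves the first part.

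Now fix a pool that catches $I$, and apply (G1) with $\eta=1/2$. W.h.p., in every bit position, the part containing $I$ has measured squared norm at least $w_I/2$, and the other part at most $3w_I/16$. So the test names $I$.

By (G3), the vectors $X=(G^Ty)_I$ and $X'=(G'^Ty')_I$ are independent with mean $x_I$. Their covariances have norm at most
$$\frac{2\|x'\|^2}{s}\le\frac{9w_I}{4s}\le\frac{w_I}{1000\lambda h}.$$
Case 1 of Lemma 2 applies to each of the $L$ pairs. A Chernoff bound for the median and a union bound over the $2n-1$ bands complete the proof. □

We state the next lemma for general weights, for use in Section 4.1.

**Lemma 4 (Coefficient recovery).** *Let $w_I\ge\|x_I\|^2$ be weights that sum to $W>0$ on every level, and suppose the tests have both properties in Lemma 3. Then w.h.p. the search outputs every $j$ with $\langle\psi_j,x\rangle^2\ge W/\kappa$.*

*Proof.* Let $u$ be a band containing such a $j$, and put $a_I=|x^TM_{I,u}x|\le w_I$. By (2), $\sum_Ia_I\ge x^TP_ux\ge W/\kappa$. So the blocks of some level $\ell$ contribute at least $W/(\kappa L)$.

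Blocks of this level with $a_I<w_I/h_{\max}$ contribute at most $W/(2\kappa L)$. To each other block of positive weight, assign the least $h\in\{1,2,4,\dots,h_{\max}\}$ with $a_I\ge w_I/h$. Then $a_I\le2w_I/h$. For some $h$, the set $\mathcal I$ of blocks assigned $h$ contributes at least $W/(2\kappa L^2)$. Therefore
$$\sum_{I\in\mathcal I}w_I\ge\frac{hW}{4\kappa L^2}.$$
Each test of type $(\ell,h)$ catches a member of $\mathcal I$ with probability at least $h/(256\kappa L^3)$. So some test does, except with probability $e^{-L}$.

Suppose this test catches $I$. W.h.p. all its scores satisfy (3), and in particular $Z_u\ge3w_I/(4h)$. Any band $u'$ with $Z_{u'}\ge3w_I/(4h)$ has $\mu_{I,u'}\ge w_I/(6h)$. By Lemma 1 there are at most $6h$ such bands of the same length as $u$. So the test votes for $u$ whenever $u$ is current, whichever other bands are current.

By a union bound this holds for all such $u$ at once. Induction down the tree finishes the proof. □

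Thus $F$ is a $\kappa$-filter. Its list is no longer than the number of votes, which is always $O(\kappa L^6)$. A test has $O(L^2+\lambda hL)$ rows, so $F$ has $O(\lambda\kappa L^7)$ rows. A test scores a band in time $O(L\lambda^2h^2)$, so all the tests together score it in time $\tilde O(\lambda^2\kappa^2)$. The search scores $\tilde O(\kappa)$ bands, and hence takes time $\tilde O(\lambda^2\kappa^3)$.

### 2.2 Per-instance reconstruction

Let $K$ index the $k$ largest coefficients of $\mathbf A$, and let $\tau=\|\theta-\theta_K\|=\|\mathbf A-\mathbf R^k_{\rm opt}\|$.

**Transform Definition.** For $i=1,\dots,k$, let $p_i$ be the largest power of two dividing $i$, and put $\kappa_i=4000\,p_iL/\varepsilon$. Form $T$ by stacking the following independent matrices:

- a $\kappa_i$-filter $F_i$ for each $i$;
- a Gaussian matrix $G$ with $NL$ rows, where $N$ is $k$ plus the sum of the filters' maximum list lengths;
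- a Gaussian matrix $E$ with $\lceil L/\eta^2\rceil$ rows, where $\eta=\varepsilon/(704\sqrt k)$.

**Reconstruction Algorithm.** We add the vectors $T\psi_j$ to the tables, and write $B=G\Psi^T$. For a set $S$ of indices, the *fit* is the vector $z$ supported on $S$ that minimizes $\|G\mathbf A-Bz\|$. The *residual* is $x=\mathbf A-\Psi^Tz$. Its measurements are available by linearity.

Start with $S_0=\emptyset$. In round $i$, apply the filter $F_i$ to the residual of $S_{i-1}$, and add the whole list to $S_{i-1}$ to form $S_i$. Finally, let $z$ and $x$ be the fit and residual of $S_k$. For $j\in S_k$, set $\hat\theta_j=z_j+\langle E\psi_j,Ex\rangle$. Output the $\min(k,|S_k|)$ terms with the largest $|\hat\theta_j|$.

By (G1) and (G2), w.h.p.
$$\tfrac12\|z\|\le\|Bz\|\le2\|z\|\ \text{ for all $N$-sparse } z,\qquad\|B(\theta-\theta_K)\|\le10\tau.\tag4$$
The input to $F_i$ depends only on $G$ and the earlier filters, so w.h.p. every filter succeeds. Likewise $E$ is independent of the final residual $x$, so by (G1), w.h.p.
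$$|\hat\theta_j-\theta_j|\le\eta\|x\|\quad\text{for all } j\in S_k.\tag5$$
We assume these events from now on. Let $v_i=\theta_{K\setminus S_i}$, and note that $\|v_i\|$ is nonincreasing in $i$.

**Lemma 5.**

1. *The residual of $S_i$ has norm at most $4\|v_i\|+41\tau$.*
2. *$\|v_k\|^2\le\varepsilon\tau^2/2$.*

*Proof.* The fit $z$ is at least as good as $\theta_{K\cap S_i}$. Hence by (4),
$$\tfrac12\|\theta_K-z\|\le\|B(\theta-z)\|+10\tau\le\|B(\theta-\theta_{K\cap S_i})\|+10\tau\le2\|v_i\|+20\tau .$$
The residual has norm $\|\theta-z\|\le\|\theta_K-z\|+\tau$, which gives the first part.

For the second part, call $i$ *on schedule* if $|K\cap S_i|\ge i$. Thus $0$ is on schedule. Let $i\le k$ be the last index on schedule, and suppose for contradiction that $\|v_i\|^2>\varepsilon\tau^2/2$. By the first part, the residuals of $S_i,S_{i+1},\dots$ all have norm at most $62\|v_i\|/\sqrt\varepsilon$.

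Let $b_1\ge b_2\ge\cdots$ be the squared entries of $v_i$. Then $\|v_i\|^2\le\sum_ppb_p$, where $p$ runs over the powers of two up to $k$. So for some such $p$ there is a set $J\subseteq K\setminus S_i$ of $p$ indices, each with $\theta_j^2\ge\|v_i\|^2/(pL)$. In particular $p\le|K\setminus S_i|\le k-i$.

One of the rounds $i+1,\dots,i+p$, say $i'$, is a multiple of $p$. Then $\kappa_{i'}\ge4000pL/\varepsilon$. Let $x$ be the residual filtered in that round. Each $j\in J\setminus S_{i'-1}$ satisfies
$$\langle\psi_j,x\rangle^2=\theta_j^2\ge\frac{\varepsilon\|x\|^2}{62^2\,pL}\ge\frac{\|x\|^2}{\kappa_{i'}},$$
and so is listed. Hence $J\subseteq S_{i+p}$, and $i+p$ is on schedule. This contradicts the choice of $i$. Therefore $\|v_k\|^2\le\|v_i\|^2\le\varepsilon\tau^2/2$. □

The last step is the exchange argument of [6, Lemma 3].

**Lemma 6 (Reconstruction accuracy).** *The output satisfies (1).*

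*Proof.* By Lemma 5, the final residual has norm at most $44\tau$. By (5), every estimate then has error at most $\beta=\varepsilon\tau/(16\sqrt k)$. Let $\hat K$ index the output. Then
$$\|\mathbf A-\mathbf R\|^2\le k\beta^2+\tau^2+\|v_k\|^2+\sum_{j\in(K\cap S_k)\setminus\hat K}\theta_j^2-\sum_{j'\in\hat K\setminus K}\theta_{j'}^2 .$$
Since $|\hat K|\ge|K\cap S_k|$, each $j$ in the first sum can be paired with a distinct $j'$ in the second. We have $|\hat\theta_j|\le|\hat\theta_{j'}|$, so $|\theta_j|\le|\theta_{j'}|+2\beta$, and $\theta_j^2-\theta_{j'}^2\le4\beta|\theta_{j'}|+4\beta^2$. By Cauchy–Schwarz, $\sum|\theta_{j'}|\le\sqrt k\,\tau$. Thus
$$\|\mathbf A-\mathbf R\|^2\le\Big(1+\frac\varepsilon2+\frac\varepsilon4+\frac{5\varepsilon^2}{256}\Big)\tau^2\le(1+\varepsilon)\tau^2 .\qquad\square$$

**Theorem 2.** *Given only $n,k,\varepsilon$ and $\lambda$, we can draw a matrix $T$ with*
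$$m=O\Big(\frac{\lambda k\log^9n}{\varepsilon}+\frac{k\log n}{\varepsilon^2}\Big)$$
*rows and the following property. For any orthonormal basis $\Psi$ with $\lambda(\Psi)\le\lambda$, tables can be built from $T$ and $\Psi$ in time $\mathrm{poly}(n)$. For any signal $\mathbf A$, from $T\mathbf A$ and these tables we find a representation of at most $k$ terms that satisfies (1) with probability at least $1-n^{-c}$. The reconstruction takes time $\tilde O(\lambda^2k^3/\varepsilon^3)$.*

*Proof.* Accuracy is Lemma 6. We have $\sum_ip_i\le k(d+1)$, so $\sum_i\kappa_i=O(kL^2/\varepsilon)$. The filters therefore have $O(\lambda kL^9/\varepsilon)$ rows in all, and $N=O(kL^8/\varepsilon)$. Adding the rows of $G$ and $E$ gives $m$. The tables consist of polynomially many products of matrices of polynomial size.

Since $\sum_ip_i^3=O(k^3)$, the searches take total time $\tilde O(\lambda^2k^3/\varepsilon^3)$. We orthogonalize the columns of $B$ as their indices arrive, so all the fits together cost $O(N^3L)$. Each round needs only the residual's measurements under its own filter. These measurements and the final estimates cost $O(mN)$ in all. Both costs are within the stated bound. □

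By a union bound, one draw of $T$ serves polynomially many bases at once. The choice among these may then depend on the measurements.

## 3 Bases of Small Leakage

We give three sources of small leakage: short supports, recursive structure, and local operators.

### 3.1 Wavelets

**Lemma 7.** *A periodic orthonormal wavelet or wavelet packet basis with filters of length $f$ has an ordering with $\lambda(\Psi)^2\le2f(d+1)$.*

*Proof.* A node at depth $i$ of the packet tree is a subspace. It has an orthonormal basis consisting of the cyclic translates, by multiples of $2^i$, of one vector. That vector is supported in a cyclic interval of length at most $f2^i$. If a translate is nonzero on both sides of the cut at $t$, its interval crosses either that cut or the wrap-around point. At most $2f$ translates do so. The projectors onto the other translates commute with $\Pi_t$.

List the leaves that define the basis from left to right. The span of $\psi_1,\dots,\psi_j$ is then the orthogonal sum of at most $d$ whole nodes and some translates from one leaf. So $[P_j,\Pi_t]=[P,\Pi_t]$ for a projector $P$ of rank at most $2f(d+1)$. Finally, $\|[P,\Pi_t]\|_F^2\le\|P\|_F^2=\operatorname{rank}P$. □

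### 3.2 Products and butterflies

Index the coordinates by pairs $(r,t)\in[n_1]\times[n_2]$ in lexicographic order. For each $r$, let $(\beta^r_b)_b$ be an orthonormal basis of $\mathbb R^{n_2}$ with leakage at most $\lambda_2$. For each $b\in[n_2]$, let $(\alpha^b_a)_a$ be an orthonormal basis of $\mathbb R^{n_1}$ with leakage at most $\lambda_1$. Put
$$\psi_{b,a}(r,t)=\alpha^b_a(r)\,\beta^r_b(t),$$
ordered lexicographically by $(b,a)$. This basis transforms each row of an array and then each column, and all these transforms may differ.

**Lemma 8.** *This basis has leakage at most $\lambda_1+\lambda_2+2$.*

*Proof.* Conjugate by the orthogonal map $e_r\otimes e_b\mapsto e_r\otimes\beta^r_b$. The projectors onto the basis vectors up to $(b,a)$, and onto the coordinates up to $(r,t)$, become
$$\mathrm{Id}\otimes\Pi_{b-1}+P'\otimes e_be_b^T\qquad\text{and}\qquad\Pi_{r-1}\otimes\mathrm{Id}+e_re_r^T\otimes\Pi'.$$
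Here $P'$ projects onto $\alpha^b_1,\dots,\alpha^b_a$, and $\Pi'$ is the matrix of $\Pi_t$ in the basis $\beta^r$.

The commutator has four terms. The first is zero. The next two are $e_re_r^T\otimes[\Pi_{b-1},\Pi']$ and $[P',\Pi_{r-1}]\otimes e_be_b^T$, with Frobenius norms at most $\lambda_2$ and $\lambda_1$. The last is $Y-Y^T$, where $Y=P'e_re_r^T\otimes e_be_b^T\Pi'$ has $\|Y\|_F\le1$. □

An *orthogonal butterfly* is a transform in $d$ stages. Stage $i$ applies an arbitrary $2\times2$ orthogonal matrix to each pair of positions that differ only in the $i$th least significant bit. Induction with $n_2=2$ shows that it has leakage at most $3d$. Lemma 8 also covers ordinary tensor products.

### 3.3 Eigenbases

Rational approximation shows that spectral projectors of banded matrices have off-diagonal blocks of low numerical rank. See Kressner and Šušnjara [14], and Beckermann and Townsend [3] for the general technique. We include a short proof of the form we need.

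**Lemma 9.** *Let $H$ be symmetric, with $\operatorname{rank}\big(\Pi_tH(\mathrm{Id}-\Pi_t)\big)\le q$ for all $t$. Suppose its eigenvalues have multiplicity at most $\rho$, and distinct eigenvalues differ by at least $\gamma\in(0,1]$ times the diameter of the spectrum. Then every orthonormal eigenbasis, ordered by eigenvalue, has $\lambda(\Psi)^2=O(q\log(2/\gamma)+\rho)$.*

*Proof.* Let $\zeta_1\le\dots\le\zeta_n$ be the eigenvalues. Moving $j$ to the end of its eigenspace changes $\|[P_j,\Pi_t]\|_F$ by at most $\sqrt\rho$. So we may assume that $j<n$ and $\zeta_j<\zeta_{j+1}$. Shift and scale $H$ so that $\zeta_j=-1$ and $\zeta_{j+1}=1$. Then $\zeta_n\le2/\gamma$.

Let $X_{ab}=\psi_a^T\Pi_t\psi_b$ for $a\le j<b$. Then $\|X\|\le1$ and $\|[P_j,\Pi_t]\|_F^2=2\|X\|_F^2$. The matrix $Y_{ab}=(\zeta_a-\zeta_b)X_{ab}$ is a submatrix of $\Psi[H,\Pi_t]\Psi^T$, so it has rank at most $2q$. For $p>0$ define
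$$g_p(a,b)=\frac{\zeta_a+p}{\zeta_a-p}\cdot\frac{\zeta_b-p}{\zeta_b+p},\qquad\text{so that}\qquad1-g_p(a,b)=\frac{2p(\zeta_a-\zeta_b)}{(\zeta_a-p)(\zeta_b+p)} .$$
Let $p$ range over the $D=\lfloor\log_2(2/\gamma)\rfloor+1$ powers of two in $[1,2/\gamma]$, and put $X'_{ab}=X_{ab}\prod_pg_p(a,b)$.

Both factors of $g_p$ have magnitude at most $1$. The second is at most $1/3$ when $p\le\zeta_b<2p$. So $X'$ is $X$ with its rows scaled by at most $1$ and its columns by at most $1/3$. Hence $\|X'\|\le1/3$ and $\|X'\|_F\le\|X\|_F/3$.

Telescoping $1-\prod_pg_p$ writes $X-X'$ as a sum of $D$ matrices, each obtained from $Y$ by scaling rows and columns. So $X-X'$ has rank at most $2qD$, and
$$\tfrac23\|X\|_F\le\|X-X'\|_F\le\tfrac43\sqrt{2qD}.$$
Thus $\|X\|_F^2\le8qD$. □

Taking $H$ to be the Laplacian of a cycle or a path gives the real Fourier and cosine bases, with $q,\rho\le2$ and $\gamma=\Omega(n^{-2})$. Tridiagonal matrices give discrete Sturm–Liouville bases and orthogonal polynomial transforms. The rank condition also holds for the covariance of a time-varying linear state space model with a $q$-dimensional state. So, subject to the conditions on the spectrum, such a model can be learned after the sensor is deployed, and its Karhunen–Loève basis used for decoding.

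Combining Lemmas 7–9 with Theorem 2 gives the following.

**Theorem 3.** *Suitably ordered, the following bases have leakage $O(\log n)$:*

1. *periodic orthonormal wavelet and wavelet packet bases with filters of length $O(\log n)$;*
2. *orthogonal butterflies;*
3. *the eigenbases of Lemma 9 with $q,\rho=O(\log n)$ and $\gamma\ge n^{-O(1)}$, and their transposes;*
4. *tensor products of a bounded number of these.*

*Hence one random matrix with $\tilde O(k/\varepsilon^2)$ rows gives the guarantee of Theorem 2 for each of them, with reconstruction time $\tilde O(k^3/\varepsilon^3)$.*

## 4 Other Models

The analysis in Section 2.2 uses only Definition 2 and properties (4) and (5). We now supply these in two other ways.

### 4.1 Reconstruction without tables

Call $\Psi$ *$\varphi$-flat* if its entries have magnitude at most $\varphi/\sqrt n$, where $1\le\varphi\le\sqrt n$. In this section the decoder has only an oracle for the entries $\psi_j(t)$ and $P_j(t,t')$. For a butterfly, the formulas of Section 3.2 answer each query in time $O(\log n)$ from the $2\times2$ matrices.

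**Theorem 4.** *Given only $n,k,\varepsilon,\lambda,\varphi$, we can draw $\tilde O(\lambda(\varphi k/\varepsilon)^4)$ coordinates with the following property. For any $\varphi$-flat basis of leakage at most $\lambda$ and any $\mathbf A$, the values of $\mathbf A$ at these coordinates yield a representation satisfying (1) with probability at least $0.9$. The time, including oracle calls, is $\tilde O(\lambda^2(\varphi k/\varepsilon)^{10})$, with no preprocessing.*

*Proof.* We first build a $\kappa$-filter from samples. Let $\alpha=1/(4\varphi^2\kappa)$. Take $\lceil2L/\alpha\rceil$ independent uniform samples of $x$, and let $\Lambda$ be their $L$th largest magnitude. By Chernoff bounds, w.h.p. at least $L$ samples fall among the $\lceil\alpha n\rceil$ largest entries, and fewer than $L$ among the $\lfloor\alpha n/8\rfloor$ largest. So at most $\alpha n$ entries exceed $\Lambda$ in magnitude, and at least $\alpha n/8$ reach it.

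Let $\bar x$ be $x$ with the entries exceeding $\Lambda$ in magnitude set to zero. Put $w_I=|I|\Lambda^2\ge\|\bar x_I\|^2$ and $W=n\Lambda^2\le8\|x\|^2/\alpha$. By flatness and Cauchy–Schwarz,
$$|\langle\psi_j,x-\bar x\rangle|\le\varphi\sqrt\alpha\,\|x\|=\frac{\|x\|}{2\sqrt\kappa}.$$
So every index that must be listed has $\langle\psi_j,\bar x\rangle^2\ge\|x\|^2/(4\kappa)\ge W/\kappa'$, where $\kappa'=128\varphi^2\kappa^2$. If there is such an index, then $W>0$.

Run the search on $\bar x$ with parameter $\kappa'$, using new tests. A test of type $(\ell,h)$ catches a uniformly random block $I$ of level $\ell$. It forms $L$ pairs of independent vectors
$$X=\frac{|I|}s\sum_{i=1}^s\bar x_{t_i}e_{t_i},\qquad s=\lceil1000\lambda h^2\rceil,$$
with the $t_i$ independent and uniform in $I$. Each has mean $\bar x_I$ and covariance at most $(w_I/s)\mathrm{Id}$. The score is the median of $|X^TM_{I,u}X'|$, which needs $O(Ls^2)$ oracle calls.

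Case 2 of Lemma 2 shows that these tests have the properties in Lemma 3, so Lemma 4 applies. This filter uses $\tilde O(\lambda\kappa'^2)$ samples, lists $\tilde O(\kappa')$ indices, and takes time $\tilde O(\lambda^2\kappa'^5)$. Consequently $N=\tilde O((\varphi k/\varepsilon)^2)$.

Replace $G$ by $m_0$ uniform samples, scaled by $\sqrt{n/m_0}$. By Rudelson and Vershynin [21], the first part of (4) holds with probability $0.99$ for some $m_0=\tilde O(\varphi^2N)$. The second part holds with probability $0.99$ by Markov's inequality.

Finally, for uniform $t$, the variable $n\psi_j(t)x_t$ has mean $\langle\psi_j,x\rangle$ and variance at most $\varphi^2\|x\|^2$. In place of $\langle E\psi_j,Ex\rangle$, use the median of $L$ averages of $\lceil8\varphi^2/\eta^2\rceil$ such variables. This gives (5) w.h.p.

No sample position depends on $\Psi$ or $\mathbf A$. Summing the costs over the $k$ rounds gives the stated bounds. □

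### 4.2 Arbitrary bases

With no assumption on the basis, we can still share work among signals. The filter below adapts Valiant's method for finding correlations by tensor powers, signed sums and matrix multiplication [22]; see also [13]. We use a theorem of Lotti and Romani [17]. It states that for every $\delta>0$ there is an $a$ such that a $D\times D$ matrix and a $D\times D^a$ matrix can be multiplied in $O(D^{1+a+\delta})$ operations.

**Theorem 5.** *Fix $\delta\in(0,1)$. Given only $n,k,\varepsilon$, we can draw a matrix $T$ with $(k\log n/\varepsilon)^{O(1/\delta)}$ rows and the following property. For any orthonormal basis and any $Q$ signals, we can decode all the signals from their measurements in total time*
$$n^{O_\delta(1)}+Q\,n^{1/2+\delta}(k\log n/\varepsilon)^{O(1/\delta)} .$$
*Each output satisfies (1) with probability at least $1-n^{-c}$.*

*Proof.* We may assume that $1/\delta$ is an integer. To build a $\kappa$-filter, put $b=\lceil16\kappa L\rceil$, $s=b^{1+1/\delta}$ and $\omega=\sqrt{L/s}$. Then $16\omega^2\kappa\le b^{-1/\delta}\le1$. Let $F$ be Gaussian with $s$ rows. The procedure below is invariant under scaling, so assume $\|x\|=1$. By (G1), w.h.p. each $f_j=\langle F\psi_j,Fx\rangle$ is within $\omega$ of $\langle\psi_j,x\rangle$.

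Split the indices into at most $g=\lceil\sqrt n\rceil$ groups, each of size at most $g$. Let $p$ be the least integer with $b^{p/\delta}>gL$. The score of a group $u$ is the largest magnitude, over $L$ independent choices of random signs $\sigma_j$, of
$$\sum_{j\in u}\sigma_jf_j^p=\Big\langle\sum_{j\in u}\sigma_j(F\psi_j)^{\otimes p},\ (Fx)^{\otimes p}\Big\rangle.\tag6$$

An index $j$ that must be listed has $|f_j|\ge1/(2\sqrt\kappa)$. Whatever the other signs are, one of the two values of $\sigma_j$ makes (6) at least $|f_j|^p$ in magnitude. So w.h.p. its group scores at least $(4\kappa)^{-p/2}$.

Now consider a group whose coefficients are all at most $\omega$ in magnitude. By Hoeffding's inequality, w.h.p. it scores at most $\sqrt{gL}\,(2\omega)^p<(4\kappa)^{-p/2}$. All but at most $\omega^{-2}\le s$ groups are of this kind.

So the $s$ highest scoring groups contain all the required indices. Compute $f_j$ on these groups, in time $O(s^2g)$, and list the $\lceil16\kappa\rceil$ indices with the largest $|f_j|$. This suffices, because $|f_j|\ge1/(2\sqrt\kappa)$ implies $|\langle\psi_j,x\rangle|\ge1/(4\sqrt\kappa)$, which holds for at most $16\kappa$ indices.

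By the minimality of $p$, we have $s^p\le D:=s\lceil(gL)^{1+\delta}\rceil$. For $Q$ vectors, all the sums (6) form one product of a $D\times D$ matrix and a $D\times Q$ matrix, after padding with zeros. This costs $O(QD^{1+\delta})+D^{O_\delta(1)}$, and $D^{1+\delta}=\tilde O(s^2n^{1/2+3\delta/2})$.

Run the $k$ rounds of Section 2.2 on all the signals in step, using these filters. Decreasing $\delta$ by a constant factor gives the theorem. □

## 5 Concluding Remarks

Group tests on the coordinates of a signal can stand in for group tests on its coefficients whenever the basis has small leakage. For such bases, universality, nearly optimal measurement count, per-instance error and sublinear reconstruction are all compatible. We have not optimized the logarithmic factors, the size of the tables or the power of $k$ in the running time.

The main remaining question is whether time $\mathrm{poly}(k\log n)$ is possible for every orthonormal basis, after polynomial preprocessing. Better measurement design alone cannot settle this. For a uniformly random $\Psi$, the row space of $T\Psi^T$ is uniformly random whatever $T$ is. So a positive answer would also give a polylogarithmic time decoder for Gaussian matrices.
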